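# On Computational Thresholds for Multi-Class Recovery from Pairwise Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning tasks ask for the labels of the nodes of a graph, given noisy measurements of label differences along its edges. Chen, Suh and Goldsmith asked whether exact recovery in this model has a computational gap on general graphs. We study the question for labels in any fixed finite group, with noise that may be asymmetric and may vary between edges. If the output distributions of each measurement channel are linearly independent, we prove that there is no gap: a polynomial-time algorithm reaches the exact statistical threshold on every graph. With three or more classes this threshold is not determined by the cuts of the graph and the channel, so we compare the algorithm directly with maximum likelihood. If linear independence is dropped, we prove that a gap can occur with four classes, assuming that learning parity with noise is hard.

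## 1 Introduction

It is often easier to compare two objects than to label one. We can estimate the relative rotation of two images, or match the landmarks of two shapes, without access to a reference frame. The comparisons form a graph, and the task is to turn noisy information on its edges into labels for its nodes. Joint alignment, group synchronization and a standard model of structured prediction all have this form [9, 11, 14].

### 1.1 Motivation and goals

The statistically optimal method is maximum likelihood, which is NP-hard in the worst case. Efficient methods are known to match it on particular graphs. For two classes these include random graphs, rings and grids. For more classes we know of such results only when the measured pairs are sampled at random. In applications, however, the measurement process dictates the graph.

Chen, Suh and Goldsmith [11, Section 6] asked "whether there exists any computational gap away from the statistical limits for a more general family of graphs". Our goal is to answer this for any fixed number of classes, without a structural assumption on the graph and without losing a constant factor in the noise level.

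### 1.2 Contributions

We say that a channel has full rank if its output distributions are linearly independent.

1. *No computational gap for full-rank channels.* For every finite group and every sequence of graphs, exact recovery takes polynomial time at every noise level below the statistical threshold. The underlying bound holds for each graph and each labeling separately (Theorem 3).
2. *Stable instances with weak hints.* Suppose that a pairwise objective has an optimum with a small constant margin, on a graph all of whose quotients have logarithmic average degree. Then arbitrarily weak independent hints suffice to find the optimum in polynomial time (Proposition 2).
3. *Cuts do not determine the threshold.* With three classes, reversing some measurements can move the threshold, although the graph and the channel stay the same (Proposition 4).
4. *A computational gap for rank-deficient channels.* With four classes, exact recovery can be statistically possible at every noise level and still be as hard as learning parity with noise (Theorem 5).

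## 2 Relevant Work

The closest work is [11], which gives necessary and sufficient conditions for exact recovery with general alphabets, channels and graphs. The conditions match up to constants on homogeneous graphs, and the sufficient one uses exhaustive maximum likelihood. Chen and Candès [9] give an efficient and statistically optimal method for cyclic groups when pairs are sampled independently. Exactness of a semidefinite relaxation over finite groups is studied in [13]. Our graph is arbitrary and our group need not be abelian.

More is known for two classes. Semidefinite programming reaches the threshold on Erdős–Rényi graphs [2, 17], and the algorithms of [10] reach it on rings, lines and grids. The guarantees for fixed graphs in [2, 5] depend on expansion, while [14, 24] concern approximate recovery. Guruswami, Hsieh, Kothari and Manohar [16] treat arbitrary graphs of polylogarithmic average degree. They split the graph into expanders, discard a small fraction of the edges, and identify the corrupted edges among the rest. We also work on one well-connected piece at a time, but we cannot afford to discard edges or to lose logarithmic factors.

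Our margin condition is a form of the stability of Bilu and Linial [7]. Without hints, the algorithm of [21] for stable Max-Cut needs a stability factor that grows with the graph. Noisy edge predictions are used in [1] to improve approximation ratios. We use them to obtain exact solutions.

Several of our tools come from earlier work. Splitting the data into nearly independent parts is standard in community detection [3]. Our weak predictor is a relaxation of the kind used in [4], analyzed by the method of Guédon and Vershynin [15]. Finding a piece with no small balanced cut, and contracting an edge that is irrelevant for every boundary condition, comes from parameterized algorithms [12, 19]. We also use strong components [6], tree packings for counting cuts [18], region growing [20] and reverse hypercontractivity [22].

## 3 Preliminaries

### 3.1 The pairwise difference model

Let $\Gamma$ be a finite group of order $q\ge2$. Let $G=(V,E)$ be a connected multigraph without loops, with an orientation on each edge. Degrees, paths and cuts ignore orientations. We write $\lambda$ for the size of a minimum cut.

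For a labeling $x\in\Gamma^V$ and an edge $e=(u,v)$, the *difference* on $e$ is $x_e=x_u^{-1}x_v$. Let $d(x,y)=|\{e:x_e\ne y_e\}|$. Note that
$$x_e=y_e\iff x_uy_u^{-1}=x_vy_v^{-1}.\tag{1}$$
Hence $d(x,y)=0$ if $x$ is a *shift* $(gy_v)_{v\in V}$ of $y$, and $d(x,y)\ge\lambda$ otherwise.

A *channel* is a tuple $Q=(Q_g)_{g\in\Gamma}$ of distributions on a finite set $\mathcal X$. Each edge has a known channel $Q^e$ from a finite family $\mathcal Q$. Given the true labeling $y$, we observe independent variables $X_e\sim Q^e_{y_e}$. *Exact recovery* means returning a shift of $y$. Node features can be included as edges to one additional node.

### 3.2 Assumptions

The group and the family $\mathcal Q$ are fixed, and constants, including exponents of running times, may depend on them. We assume unit-cost arithmetic and sampling for the fixed numbers that describe the channels.

Our positive results assume that every channel has *full rank*, meaning that the vectors $Q_g$ are linearly independent. This holds for the outlier model of [11], where a measurement is correct with some positive probability and is otherwise uniform. It holds for generic channels with $|\mathcal X|\ge q$. It also holds for any channel with distinct $Q_g$ that is used $q-1$ times per edge. To isolate $Q_g^{\otimes(q-1)}$, take the tensor product over $g'\neq g$ of linear functionals that vanish at $Q_{g'}$ but not at $Q_g$.

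### 3.3 The statistical benchmark

The *$\eta$-noisy observations* are obtained by independently replacing each $X_e$, with probability $\eta$, by a uniform symbol. For $0<\eta<1$ define
$$\beta=\beta_\eta(G,y)=\Pr\big(y\text{ maximizes the likelihood of the $\eta$-noisy observations}\big).$$
The likelihood is that of the noisy channels, and ties are allowed. When $y$ is uniform, maximum likelihood is optimal, so no estimator succeeds on these observations with probability greater than $\mathbb E_y\beta$.

## 4 Results

We first treat full-rank channels and then show what can happen without this assumption. Complete proofs are in the appendices.

### 4.1 Full-rank channels

We need three definitions.

- *Scores* are functions $f_e:\Gamma\to[0,1]$, and $F(x)=\sum_ef_e(x_e)$. The labeling $y$ is *$\delta$-stable* if $F(y)-F(x)\ge\delta\, d(x,y)$ for all $x$.
- *$\theta$-hints* for $y$ are independent variables $Z_e$, where $Z_e$ is set to $y_e$ with probability $\theta$ and is otherwise uniform on $\Gamma$.
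- A *quotient* of $G$ is obtained by merging nodes and deleting loops. We call $G$ *$b$-dense* if every quotient with $N\ge2$ nodes and $M$ edges has $2M/N\ge b\log M$.

The first proposition shows that all three objects are available whenever maximum likelihood has a reasonable chance of success.

**Proposition 1.** *Fix a full-rank family $\mathcal Q$ and $\eta\in(0,1)$. There are constants $b,c,\delta,\theta\in(0,1]$ and a randomized linear-time map from the observations to scores $f$ and variables $Z$ such that, for every $G$ and $y$:*

1. *$Z$ consists of $\theta$-hints for $y$ and is independent of $f$;*
2. *$\beta\cdot\Pr(y\text{ is not $\delta$-stable})\le e^{-c\lambda}$;*
3. *if $\beta\ge\lambda^{-2}$, then $G$ is $b$-dense.*

*Proof sketch.* Full rank lets us trade a little accuracy in each observation for an independent hint. We then couple the remaining data with $\eta$-noisy data so that every near-tie drifts against $y$. For part 3, a sparse quotient would give the likelihood many independent chances to fail.

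**Proposition 2.** *Fix $\Gamma$ and $b,\delta,\theta\in(0,1]$. There are a constant $C$ and a randomized polynomial-time algorithm with the following property. Given a $b$-dense graph, arbitrary fixed scores for which $y$ is $\delta$-stable, and $\theta$-hints for $y$, it returns a shift of $y$ with probability at least $1-C/\lambda^2$.*

*Proof sketch.* We determine one difference at a time and contract its edge. In each round we find a piece with a small boundary and no sparse balanced cut. If the piece is small, only boundedly many of its labelings are compatible with stability, and they agree on some edge. If it is large, the hints determine the labels near a suitable edge up to boundedly many errors, which the scores then correct. The choice of edge never depends on the hints, so the same hints serve in every round.

**Theorem 3.** *Let $\mathcal Q$ be a full-rank family over any finite group.*

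1. *For every $\eta\in(0,1)$ there are a constant $C$ and a randomized polynomial-time algorithm, run on the observations $X$, such that for every $G$ and $y$*
$$\beta_\eta(G,y)\cdot\Pr(\text{the algorithm fails})\le C/\lambda^2 .$$
2. *Take any sequence of graphs with channels from $\mathcal Q$ and uniform labels. Let $\eta^*$ be the supremum of the $\eta\in[0,1)$ for which some estimator achieves exact recovery from $\eta$-noisy observations with probability $1-o(1)$. For every fixed $\eta\in[0,\eta^*)$, a polynomial-time algorithm achieves this as well.*

*Discussion of Theorem 3.* Part 2 says that the computational and statistical thresholds coincide. Part 1 needs no prior on the labels, and it also shows that the transition is sharp. If $\lambda\to\infty$ and maximum likelihood succeeds with probability merely $1/\lambda$ on slightly noisier data, then the algorithm succeeds with probability $1-o(1)$.

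The conditions in [11] are expressed through the cuts of the graph and a divergence of the channel. No condition of that form can be exact in general.

**Proposition 4.** *Let $\Gamma=\mathbb Z_3$ and $X_e=y_e+\xi_e$, where $\xi_e$ has law $(1,4,16)/21$ and $y$ is uniform. Let $G$ be a cycle on $N$ nodes with each edge replaced by a bundle of $w=2\lceil (t/2)\log N\rceil$ parallel edges. There is an open interval of $t$ in which both of the following hold.*

1. *If all edges point clockwise, maximum likelihood succeeds with probability $1-o(1)$.*
2. *If half of each bundle is reversed, every estimator fails with probability $1-o(1)$.*

### 4.2 Rank-deficient channels

The model of [11] allows the channel to depend on the edge. Let $\Gamma=\mathbb Z_2^2$, and set $\chi_1(a_1,a_2)=a_1$, $\chi_2(a_1,a_2)=a_2$ and $\chi_3=\chi_1+\chi_2$. An edge of *type $j$* reports $\chi_j(y_e)$, flipped with probability $1/4$. These three channels do not have full rank.

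We use the learning parity with noise (LPN) assumption [8]. Let $A\in\mathbb F_2^{t^2\times t}$ and $s\in\mathbb F_2^t$ be uniform. The assumption is that no polynomial-time algorithm finds $s$ with probability bounded away from zero, given $A$ and a copy of $As$ whose bits are flipped independently with probability $1/4$.

**Theorem 5.** *There is an efficiently samplable sequence of random graphs with edges of these three types such that, for uniform labels:*

1. *for every fixed $\eta<1$, some estimator achieves exact recovery from $\eta$-noisy observations with probability $1-o(1)$;*
2. *under the LPN assumption, no polynomial-time algorithm achieves exact recovery with probability bounded away from zero, even for $\eta=0$.*

*Proof sketch.* A node carries three bits that sum to zero, and a bundle of edges copies one of them to another node. The graph can therefore implement any linear circuit.

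*Discussion of Theorem 5.* The noiseless version of this problem is linear algebra, so the hardness comes from the noise. The group is not the cause either, since Theorem 3 applies to $\mathbb Z_2^2$. The gap arises because different edges are blind to different subgroups.

## 5 Conclusion

For full-rank channels, exact recovery from pairwise differences has no computational gap on any graph, for any fixed number of classes. Without the rank assumption the statement is false, unless LPN is easy.

Our analysis has limitations. The exponent of the running time is a very large constant that grows as the noise approaches the threshold, so the algorithm is not practical. We do not treat groups or channels that change with the size of the graph. Finally, neither theorem covers channels whose distributions are distinct but linearly dependent, unless the measurements are repeated as in Section 3.2.

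## A Elementary results

**Lemma A.1 (Splitting).** *Let $Q$ have full rank, and let $R$ be a Markov kernel from $\mathcal X$ to a finite set with all entries positive. If the distributions $P_g$ are close enough to $Q_gR$, there is a Markov kernel $K$ with $Q_gK=P_g$ for all $g$. In particular, for all $\theta>0$ and $r$ there is $\theta'>0$ such that one $\theta$-hint can be converted into $r$ independent $\theta'$-hints.*

*Proof.* By linear independence there are functions $\varphi_g$ with $\sum_xQ_{g'}(x)\varphi_g(x)=\mathbf 1[g=g']$. Set
$$K(x,\cdot)=R(x,\cdot)+\sum_g\varphi_g(x)\,(P_g-Q_gR).$$
Then $Q_gK=P_g$, the rows sum to one, and the entries are positive when the perturbation is small. For the last claim, the hint channel has full rank, and we take every row of $R$ to be uniform on $\Gamma^r$. ∎

**Lemma A.2 (Conditional probabilities are rarely small).** *Let $(\xi_i,\zeta_i)$ be finitely many independent pairs of finite-valued variables. Suppose that $\Pr(\zeta_i=z\mid\xi_i=x)\ge\kappa\Pr(\zeta_i=z)$ for all $i,x,z$, where $0<\kappa<1$. Let $0\le u\le1$ and $v(\xi)=\mathbb E[u(\zeta)\mid\xi]$. Then for all $t>0$,*
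$$\mathbb E u(\zeta)\cdot\Pr(v(\xi)\le t)\le t^{\kappa/2}.$$

*Proof.* We use the following theorem of [22]. On a product of finite probability spaces, let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. If $p_2<p_1<1$ and $\rho\le(1-p_1)/(1-p_2)$, then $\|T_\rho w\|_{p_2}\ge\|w\|_{p_1}$ for all $w\ge0$.

The kernel $K_i(x,z)=[\Pr(\zeta_i=z\mid\xi_i=x)-\kappa\Pr(\zeta_i=z)]/(1-\kappa)$ is Markov and maps the law of $\xi_i$ to that of $\zeta_i$. Hence $v=T_{1-\kappa}w$, where $w=(\bigotimes_iK_i)u$ takes values in $[0,1]$ and has mean $\mathbb Eu$. Take $p_1=\kappa/2$ and $p_2=-\kappa/2$. If $\mathbb Eu>0$, we get $\mathbb Ev^{-\kappa/2}\le1/\mathbb Ew^{\kappa/2}\le1/\mathbb Eu$. Markov's inequality finishes the proof. ∎

**Lemma A.3 (Packing).** *Let $A\ge1$ and $h\ge3$. Consider a multigraph in which every cut has at least $h$ edges, with nonnegative node weights of total at most $Ah$. Consider a family of maps from its nodes to $\Gamma$, each changing value across at most $Ah$ edges. If any two maps differ on nodes of total weight at least $h/A$, then there are at most $2q^{25A^3+1}$ maps.*

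*Proof.* A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees [23], so we have at least $h/3$ such trees. By Markov's inequality, each map changes value across at most $6A$ edges in at least half of the trees. Thus one tree has this property for at least half of the maps.

List the nodes in depth-first order of that tree. The traversal uses each tree edge twice, so each of these maps changes value at most $12A$ times along the list. Represent the nodes by consecutive intervals whose lengths are their weights. The maps become step functions on an interval of length at most $Ah$.

Divide this interval into at most $25A^3+1$ cells of length at most $h/(25A^2)$. Two step functions that agree at the left endpoint of every cell can differ only in cells containing a jump. These have total length at most $24A\cdot h/(25A^2)<h/A$. Hence the values at the left endpoints determine the map. ∎

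**Lemma A.4 (A weak predictor).** *Fix $\theta>0$. There is a randomized polynomial-time procedure that, given $\theta$-hints on a graph with $N$ nodes and $M\geq1$ edges, guesses every $y_e$. Its error probability $\pi_e$ on edge $e$ does not depend on $y$, and $\sum_e\pi_e=O(\sqrt{NM})$.*

*Proof.* Consider unit vectors $p_{v,a}$, indexed by nodes $v$ and $a\in\Gamma$. For $e=(u,v)$ put
$$\mu_e(g)=\frac1q\sum_a\langle p_{u,a},p_{v,ag}\rangle .$$
Maximize $\sum_e\mu_e(Z_e)$ subject to every $\mu_e$ being a probability distribution. This is a semidefinite program, which we solve to additive error $1$. Taking $p_{v,a}$ to be the basis vector indexed by $ay_v^{-1}$ is feasible and gives $\mu_e(y_e)=1$.

Write $\mathbf 1[Z_e=g]=\theta\mathbf 1[g=y_e]+(1-\theta)/q+\xi_{e,g}$. The $\xi_{e,g}$ are centered, bounded by one, and independent across edges. Comparing the solution $\mu$ with the feasible point gives
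$$\theta\sum_e(1-\mu_e(y_e))\le1+2\sup_{\mu'}\Big|\sum_{e,g}\xi_{e,g}\mu'_e(g)\Big|,$$
where $\mu'$ ranges over feasible points. For fixed $a$ and $g$, Grothendieck's inequality gives
$$\Big|\sum_{e=(u,v)}\xi_{e,g}\langle p_{u,a},p_{v,ag}\rangle\Big|\le2\max_{s,t\in\{\pm1\}^N}\sum_{e=(u,v)}\xi_{e,g}s_ut_v .$$
The right side has expectation $O(\sqrt{NM})$, by Hoeffding's inequality and a union bound over $4^N$ choices. We guess a mode of $\mu_e$. A wrong guess forces $\mu_e(y_e)\le1/2$, which proves the bound on the total error.

To remove the dependence on $y$, draw a uniform labeling $\rho$ and replace $Z_e$ by $\rho_u^{-1}Z_e\rho_v$. These are hints for the uniform labeling $(y_v\rho_v)_v$. Run the procedure on them and undo the substitution. ∎

## B Proofs for full-rank channels

### B.1 Proof of Proposition 1

We suppress the edge in the notation for channels. Let $A_g$ and $B_g$ be the $(\eta/2)$-noisy and $\eta$-noisy versions of $Q_g$. The $B_g$ are distinct, and all their entries are at least $p_0=\eta/|\mathcal X|$.

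*Part 1.* Apply Lemma A.1 to the kernel that adds noise $\eta/2$ and appends a uniform element of $\Gamma$. For small $\theta$, this converts $X_e$ into an independent pair consisting of $\tilde X_e\sim A_{y_e}$ and a $\theta$-hint $Z_e$. The scores will depend only on $\tilde X$.

*Part 2.* Let $R$ replace a symbol by a uniform one with probability $\eta'=\eta/(2-\eta)$, so that $A_gR=B_g$. Define
$$f_e(g)=\sum_zR(\tilde X_e,z)\log B_g(z)\in[\log p_0,0].$$
We prove stability for these scores. Rescaling them to $[0,1]$ only changes $\delta$ by a constant factor.

Let $\kappa=\eta'/(2|\mathcal X|)$. For the analysis only, draw $X'_e$ given $\tilde X_e$ from
$$(1+\kappa)R(\tilde X_e,\cdot)-\kappa B_{y_e}.$$
The entries of $R$ are at least $2\kappa$, so this is a distribution with all entries at least $\kappa$. The marginal law of $X'_e$ is $B_{y_e}$. Thus $X'$ is distributed as the $\eta$-noisy observations, and Lemma A.2 applies to $(\tilde X,X')$. Moreover,
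$$\mathbb E\Big[\log\frac{B_{y_e}(X'_e)}{B_g(X'_e)}\,\Big|\,\tilde X\Big]=(1+\kappa)\big(f_e(y_e)-f_e(g)\big)-\kappa\,\mathrm{KL}(B_{y_e}\|B_g).$$

Let $D_0>0$ be the least value of $\mathrm{KL}(B_g\|B_{g'})$ over all channels and all $g\ne g'$. Take $\delta=\kappa D_0/4$. If $y$ is not $\delta$-stable, some $x$ has $F(y)-F(x)<\delta d(x,y)$, and necessarily $d(x,y)\ge\lambda$. Given $\tilde X$, the log-likelihood ratio of $y$ to $x$ on $X'$ is a sum of $d(x,y)$ independent bounded terms. Its mean is at most $-\kappa D_0d(x,y)/2$.

By Hoeffding's inequality, whenever $y$ is not $\delta$-stable,
$$\Pr(y\text{ maximizes the likelihood of }X'\mid\tilde X)\le e^{-c'\lambda}$$
for a constant $c'>0$. Lemma A.2 gives part 2.

*Part 3.* Consider a quotient with $N\ge2$ nodes, $M$ edges and average degree $D=2M/N\ge\lambda$. At least $N/2$ nodes have degree at most $2D$. Among them we can greedily choose at least $N/(6D)$ pairwise nonadjacent nodes.

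For one chosen node, shift the labels of all the original nodes that it contains by a fixed $g\ne1$. By (1), this changes the differences on exactly its incident edges. Each of these edges has a symbol that strictly favors the new difference, and that symbol has probability at least $p_0$. So the new labeling beats $y$ with probability at least $p_0^{2D}$. These events are independent for the chosen nodes, whence
$$\beta\le\exp\big(-Np_0^{2D}/(6D)\big).$$
Since $\log(1/\beta)\le2\log\lambda\le2D$, we get $M=ND/2\le6D^3p_0^{-2D}\le(e^3p_0^{-2})^D$. Take $b=1/(3+2\log(1/p_0))$. ∎

### B.2 Proof of Proposition 2

We may assume that $\lambda$ exceeds a large constant, since otherwise the claim is trivial. Use Lemma A.1 once to split the hints into two independent sets $Z^1,Z^2$ of $\theta_1$-hints.

The algorithm works in rounds. Each round finds the true difference on one edge and contracts that edge. When one node remains, all differences are known. Arbitrary choices follow a fixed order, and the algorithm stops if a search fails.

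Suppose that all contractions so far are correct. Represent each merged node by its first original node. For a surviving edge $(u,v)$ with representatives $u_0,v_0$, we know $\alpha,\alpha'$ such that $y_u=y_{u_0}\alpha$ and $y_v=y_{v_0}\alpha'$. Replace its score by $g\mapsto f_e(\alpha^{-1}g\alpha')$ and its hints by $\alpha Z^i_e\alpha'^{-1}$. This gives an instance of the same form on a quotient $H$. The graph $H$ is $b$-dense, and the true labeling, still written $y$, is $\delta$-stable.

In Steps 1–5 we analyze one round with this instance held fixed. Step 6 justifies reusing the hints.

**Parameters.** Let $H$ have $M\ge\lambda$ edges, and set
$$L=\log M,\qquad h=bL/4,\qquad k=\lceil(24q+8)L/\theta_1^2\rceil .$$
Choose a constant $A\ge2/\delta$ such that $8k/\delta\le Ah$ for all $L\ge1$. Let $C_0=2q^{25A^3+1}$ and fix an integer $m>A(1+C_0)$. Define the constants
$$s=2qm,\qquad\tau=\frac{\delta}{2s^2},\qquad\varepsilon=\frac1{20(1+m/\tau)^{s+1}},\qquad r=16m+32 .$$
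Since $k\ge h$, we have $k/\varepsilon\ge smh$. Let $\theta_2>0$ be such that a $(\theta_1/2)$-hint splits into $r$ independent $\theta_2$-hints. We write $\mathrm{vol}(S)$ for the sum of the degrees in $H$ of the nodes of $S$.

**Step 1: reliable edges.** Let $\pi_e$ be the error probabilities of Lemma A.4 on $H$ with parameter $\theta_2$. Density gives $\sum_e\pi_e=O(M/\sqrt L)$.

The $\pi_e$ do not depend on $y$, so we estimate them from $M$ simulations with hints that we generate ourselves. With probability at least $1-M^{-3}$, all estimates are within $L^{-1/4}$ of the truth. Assume that this happens. Call an edge *reliable* if its estimate is at most $2L^{-1/4}$. Reliable edges have $\pi_e\le3L^{-1/4}$, and only $O(ML^{-1/4})$ edges are unreliable. Define
$$\mathrm{out}(S)=\mathrm{vol}(S)-2\,|\{\text{reliable edges inside }S\}| .$$
This is an upper bound on the number of edges leaving $S$.

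**Step 2: a highly connected part.** Starting from $V(H)$, repeatedly split any part whose induced graph has a cut with fewer than $h$ edges. Suppose that we end with $P\ge2$ parts and $M'$ edges between parts. Then $M'<hP$, and density gives $b\log M'\le2M'/P<bL/2$. So in all cases $M'\le\sqrt M$, and $P\le\sqrt M+1$ by connectivity.

For large $M$, the sum of $\mathrm{out}$ over all parts is therefore at most $\varepsilon M$. The parts of volume at most $k/\varepsilon$ have total volume at most $M$, out of $2M$. Hence some part $W$ satisfies
$$\mathrm{vol}(W)>k/\varepsilon,\qquad\mathrm{out}(W)\le\varepsilon\,\mathrm{vol}(W).$$
The second inequality shows that $W$ is not a single node. Thus every cut of $H[W]$ has at least $h$ edges, and every node of $W$ has degree at least $h$.

**Step 3: a piece with short paths.** An *anchor* is a set of at most $m$ nodes of $W$ with volume at least $mh$. Every subset of $W$ with volume at least $mh$ contains an anchor.

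**Claim B.1.** *In polynomial time we can find $S\subseteq W$ with $\mathrm{vol}(S)\ge mh$ and $\mathrm{out}(S)\le2k+2\varepsilon\,\mathrm{vol}(S)$. For every two disjoint anchors in $S$, we also find $k$ edge-disjoint paths between them, made of reliable edges inside $S$ and of total length $O(L^3)$.*

*Proof.* Let $\phi=\varepsilon/(2\log_2(2M))$, and choose an integer $\ell=O(L^2)$ with $(1+\phi/2)^\ell>2M$. Starting from $S=W$, we maintain $\mathrm{vol}(S)\ge mh$ and
$$\mathrm{out}(S)\le\Phi(S):=2k+\Big(\varepsilon+2\phi\log_2\frac{2M}{\mathrm{vol}(S)}\Big)\mathrm{vol}(S).\tag{2}$$
This implies the claimed bound on $\mathrm{out}(S)$.

For each of the polynomially many pairs of disjoint anchors in $S$, try to send $k$ units of flow between them. Use unit capacities on the reliable edges inside $S$, and augmenting paths of length at most $2\ell$. If every pair succeeds, decomposing the flows gives the required paths.

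Otherwise some pair has residual distance greater than $2\ell$ at a flow value below $k$. The residual balls of radius $\ell$ out of the source anchor and into the sink anchor are then disjoint. Reversing the flow if necessary, assume that the first has volume at most $\mathrm{vol}(S)/2$. Let $B_i$ be the residual ball of radius $i$ out of the source. By the choice of $\ell$, some $i<\ell$ has $\mathrm{vol}(B_{i+1})\le(1+\phi/2)\mathrm{vol}(B_i)$. Set $S_1=B_i$ and $S_2=S\setminus S_1$.

Consider the reliable edges between $S_1$ and $S_2$. Those that are unused or carry flow into $S_1$ have an endpoint in $B_{i+1}\setminus B_i$, so there are at most $\phi\,\mathrm{vol}(S_1)/2$ of them. By flow conservation, at most $k+\phi\,\mathrm{vol}(S_1)/2$ carry flow out of $S_1$. Therefore
$$\mathrm{out}(S_1)+\mathrm{out}(S_2)\le\Phi(S)+2k+2\phi\,\mathrm{vol}(S_1)\le\Phi(S_1)+\Phi(S_2),$$
where the last step uses $\mathrm{vol}(S_1)\le\mathrm{vol}(S)/2$. One of the two sets satisfies (2), and both contain an anchor. Replace $S$ by that set and repeat. The set shrinks each time, so the process ends. ∎

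For $U\subseteq S$, let $\partial(U)$ be the number of edges from $U$ to $V(H)\setminus S$. For a node set $T$, let $F_T$ and $d_T$ denote $F$ and $d$ restricted to the edges inside $T$.

**Step 4: the case $\mathrm{vol}(S)\le k/\varepsilon$.** Here $\partial(S)\le4k$, $S\ne W$, and $|S|\le k/(\varepsilon h)=O(1)$. Call $x\in\Gamma^S$ *plausible* if
$$F_S(x)-F_S(x')\ge\delta\, d_S(x,x')-\partial(\{v:x_v\ne x'_v\})\qquad\text{for all }x'\in\Gamma^S .$$
The restriction of $y$ is plausible: extend $x'$ by $y$ outside $S$, apply stability, and recall that scores lie in $[0,1]$. We list all plausible labelings by exhaustive search.

Let $x,x'$ be plausible and differ exactly on $U\ne\emptyset$. Adding their two inequalities gives
$$\delta\,d_S(x,x')\le\partial(U).\tag{3}$$
At least $h$ edges leave $U$, and by (1) those inside $S$ count towards $d_S(x,x')$. Hence $h\le d_S(x,x')+\partial(U)\le2\partial(U)/\delta$, so $\partial(U)\ge h/A$.

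To each plausible $x$ associate the map $v\mapsto x_vy_v^{-1}$ on $S$, extended by the identity element on $W\setminus S$. By (1) and (3), it changes value across at most $4k/\delta+4k\le Ah$ edges of $H[W]$. Give each $v\in S$ the weight $\partial(\{v\})$, and all other nodes weight zero. Lemma A.3 shows that there are at most $C_0$ plausible labelings.

By (3), each plausible labeling has a wrong difference on at most $4k/\delta\le Ah/2$ edges inside $S$. The number of edges inside $S$ is at least $(mh-4k)/2\ge(m-A)h/2>C_0Ah/2$. So on some edge all plausible labelings have the same difference. We choose the first such edge. Its common difference is correct because $y$ is plausible.

**Step 5: the case $\mathrm{vol}(S)>k/\varepsilon$.** Here $\mathrm{out}(S)\le4\varepsilon\,\mathrm{vol}(S)$.

*Choosing the edge.* A node of $S$ is *light* if its degree is less than $mh$. Two light nodes are *tied* if at least $\tau h$ edges join them. A light node $v$ is *exposed* if $\partial(\{v\})>\tau h$.

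There are at most $4\varepsilon\,\mathrm{vol}(S)/(\tau h)$ exposed nodes, and each light node has at most $m/\tau$ ties. So the nodes within $s$ ties of an exposed node have total volume at most
$$\frac{4\varepsilon\,\mathrm{vol}(S)}{\tau h}\,(1+m/\tau)^s\,mh<\mathrm{vol}(S)/4 .$$
More than $\mathrm{vol}(S)/4$ edges lie inside $S$. Choose one, $e^*$, with neither endpoint within $s$ ties of an exposed node.

Let $T_0$ be the set of light nodes within $s$ ties of an endpoint of $e^*$, including the endpoints themselves if they are light. Let $T$ consist of $T_0$, its neighbors in $S$, and both endpoints of $e^*$. Then $|T_0|=O(1)$ and $|T|=O(L)$.

*Approximate labels.* Call two labelings of $T$ *close* if they differ on fewer than $qm$ nodes, all of them light.

**Claim B.2.** *In polynomial time, and with probability at least $1-4M^{-3}$, we can find a labeling $\sigma$ of $T$ that is close to a shift of $y$.*

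*Proof.* Let $\Omega$ be the set of edges on the paths of Claim B.1, over all pairs of disjoint anchors in $T$. Then $|\Omega|=O(L^{2m+3})$.

One *trial* replaces each hint of $Z^1$ by a uniform element with probability $1/2$. It splits the result into $r$ independent sets of $\theta_2$-hints, runs the weak predictor on each, and takes a plurality vote on every edge of $\Omega$. These edges are reliable, so some vote is wrong with probability at most
$$|\Omega|\,2^r(3L^{-1/4})^{r/2}=O(1/L)\le1/2 .$$

Apply Lemma A.2 to $Z^1$ and its perturbed copy, with $\kappa=1/(2q)$. Except with probability $2M^{-3}$ over $Z^1$, a trial is entirely correct with conditional probability at least $M^{-12q}$. We run $M^{12q+1}$ trials. Except with a further probability $e^{-M}$, one of them returns the true differences on $\Omega$.

Discard every outcome that is not the list of differences of some labeling of $H$, which is checked along a spanning forest of $\Omega$. Among the rest, select one that agrees with $Z^2$ on the most edges, and let $\sigma$ be a labeling that induces it. The outcomes are independent of $Z^2$. By Hoeffding's inequality, an outcome with at least $k$ errors does as well as the truth with probability at most $e^{-\theta_1^2k/2}\le M^{-12q-4}$. Except with a further probability $M^{-3}$, the labeling $\sigma$ therefore has fewer than $k$ wrong differences on $\Omega$.

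Partition $T$ into at most $q$ classes according to the value of $\sigma_vy_v^{-1}$. If two classes had volume at least $mh$, both would contain anchors. By (1), each of the $k$ paths between these anchors would contain a wrong difference, which is impossible. So every class but one has volume less than $mh$, and hence consists of fewer than $m$ nodes, all light. ∎

*Exact labels.* Say that a labeling $x$ of $T$ *passes* if $F_T(x)>F_T(x')$ for every $x'$ that differs from $x$ on a nonempty subset of $T_0$ of size at most $s$. We search the polynomially many labelings close to $\sigma$ for one that passes, and return its difference on $e^*$.

To prove correctness, shift $y$ so that it is close to $\sigma$. This does not affect stability. Let $U\subseteq T_0$ be nonempty with $|U|\le s$. Then $\mathrm{vol}(U)<smh<\mathrm{vol}(W)$, so $U\ne W$ and at least $h$ edges leave $U$. By (1) and stability,
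$$F(y)-F(y')\ge\delta h\quad\text{whenever $y'$ differs from $y$ exactly on }U.\tag{4}$$
No node of $U$ is exposed, so all but at most $s\tau h<\delta h$ of the edges meeting $U$ lie inside $T$. Hence $y$ passes, and the search finds some labeling $x$.

The set $D=\{v\in T:x_v\ne y_v\}$ has fewer than $s$ nodes, all light. Suppose that it contains an endpoint of $e^*$. Let $U$ be the component of that endpoint in the graph of ties on $D$. Then $U\subseteq T_0$. Let $x'$ be $x$ with its labels on $U$ replaced by those of $y$. Let $y'$ be $y$ with its labels on $U$ replaced by those of $x$.

Every edge contributes equally to $F_T(x')-F_T(x)$ and to $F(y)-F(y')$, with two kinds of exceptions.

- At most $s\tau h$ edges go from $U$ to the outside of $S$. Each causes a discrepancy of at most $1$.
- At most $s^2\tau h/4$ edges go from $U$ to $D\setminus U$, since no tie joins these sets. Each causes a discrepancy of at most $2$.

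By (4),
$$F_T(x')-F_T(x)\ge\delta h-(s+s^2/2)\tau h\ge\delta h/2>0 .$$
This contradicts the fact that $x$ passes. Thus $x$ agrees with $y$ at both endpoints of $e^*$.

**Step 6: reusing the hints.** In both cases, the chosen edge depends only on the current graph, its scores and the simulations of Step 1. The same is true of $S$, $T$ and $\Omega$. Define an *ideal run* that makes these choices but always contracts using the true difference. Its entire sequence of graphs, scores and choices is independent of $Z^1$ and $Z^2$.

The analysis above therefore applies to each round of the ideal run. A round with $M$ edges fails to compute the true difference with probability at most $5M^{-3}$. The number of edges strictly decreases, and it is at least $\lambda$ while two or more nodes remain. The actual and ideal runs coincide until the first failure, so the total failure probability is at most
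$$5\sum_{M\ge\lambda}M^{-3}=O(\lambda^{-2}).$$
There are at most $|V|-1$ rounds, and each takes polynomial time. ∎

### B.3 Proof of Theorem 3

For part 1, apply Proposition 1 and then the algorithm of Proposition 2. If $\beta<\lambda^{-2}$, the bound is immediate. Otherwise $G$ is $b$-dense. The hints are independent of the scores, so conditioning on the scores gives
$$\Pr(\text{failure})\le e^{-c\lambda}/\beta+C/\lambda^2 .$$
Multiplying by $\beta$ proves the claim, with a larger constant.

For part 2, choose $\eta_1\in(\eta,1)$ at which some estimator succeeds. Adding noise $\eta<1$ is an invertible linear map, so the $\eta$-noisy family has full rank. The $\eta_1$-noisy family is obtained from it by adding further noise. Apply part 1 to this pair of families.

The success of the estimator implies $\mathbb E_y\beta\to1$. Shifting one side of a minimum cut, as in Section B.1, gives $1-\beta\ge p_0^\lambda$ for a constant $p_0>0$. Hence $\lambda\to\infty$. The algorithm fails with probability at most $\Pr_y(\beta<1/2)+2C/\lambda^2=o(1)$. ∎

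### B.4 Proof of Proposition 4

Let $P=(1,4,16)/21$ and
$$\psi(s)=-\log\sum_{g\in\mathbb Z_3}P(g)^{1-s}P(g+1)^s,\qquad 0\le s\le1 .$$
This function is concave. The derivative of the sum at $s=1/2$ is $(2\log4)/21\ne0$, so $I_1=\max\psi$ exceeds $I_0=\psi(1/2)>0$. Take $1/I_1<t<1/I_0$.

On one edge, the likelihood ratios of the two wrong differences to the true one have $s$-th moments $e^{-\psi(s)}$ and $e^{-\psi(1-s)}$. In the clockwise orientation, the Chernoff bound shows that a bundle fails to strictly favor its true difference with probability at most $2e^{-I_1w}=o(1/N)$. A union bound proves part 1.

Now reverse half of each bundle. For either wrong difference, the likelihood ratio of a bundle has $s$-th moment $e^{-w(\psi(s)+\psi(1-s))/2}$, which is smallest at $s=1/2$. By Cramér's theorem, a given wrong difference is strictly more likely than the true one with probability $e^{-(I_0+o(1))w}=\omega(1/N)$.

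The bundles are independent. With probability $1-o(1)$, some bundle in the first half of the cycle favors adding $1$ to its clockwise difference, and some bundle in the second half favors subtracting $1$. Shifting the arc between them increases the likelihood. Maximum likelihood therefore fails, and it is the optimal estimator. ∎

## C Proofs for rank-deficient channels

*Proof of Theorem 5.* Given the matrix $A$, we build a graph with a root node. To *$j$-lock* two nodes is to join them by $t^2$ parallel edges of type $j$. Call a labeling *valid* if the root has label $(0,0)$ and any two $j$-locked nodes have the same value of $\chi_j$. A node with label $(c,c)$ is said to *hold* the bit $c$.

Create $t$ input nodes, each 3-locked to the root. In a valid labeling they hold arbitrary bits $s_1,\dots,s_t$. Create one more node that is 1-locked and 2-locked to the root, so that it holds $0$. Given nodes $u$ and $v$ holding $c_u$ and $c_v$, we compute their sum with three new nodes.

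- The first is 1-locked to $u$ and 2-locked to $v$. Its label is $(c_u,c_v)$.
- The second is 3-locked to the first and 2-locked to the root. Its label is $(c_u+c_v,0)$.
- The third is 1-locked to the second and 3-locked to the root. It holds $c_u+c_v$.

For each row $i$ of $A$, use this construction to obtain a node holding $(As)_i$, and join it to the root by one *output edge* of type 1. The graph has size polynomial in $t$. There is exactly one valid labeling $y^s$ for each $s\in\mathbb F_2^t$.

For part 1, every observation is flipped with the constant probability $(1-\eta)/4+\eta/2<1/2$. With probability $1-o(1)$, majority votes reveal $\chi_j(y_e)$ on all locks. Solve these linear equations to obtain a labeling $x$. Up to a shift, $y=x+y^s$ for some $s$.

Subtracting the contribution of $x$ from the output edges leaves a noisy copy of $As$. With probability $1-o(1)$, the vector $As'$ has weight at least $t^2/4$ for every $s'\ne0$. On this event, exhaustive nearest-codeword decoding fails with probability at most $2^te^{-\Omega(t^2)}=o(1)$.

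For part 2, take an LPN instance with secret $s$. Place its noisy bits on the output edges, and independent Bernoulli$(1/4)$ bits on all lock edges. This is exactly the law of the observations for $y^s$.

Now draw a uniform labeling $\rho$, and add $\chi_j(\rho_e)$ to the observation on every edge $e$ of type $j$. The result is an instance with labeling $y^s+\rho$, which is uniform and independent of $A$. From any shift of this labeling we recover $s$ by subtracting $\rho$ and normalizing the root to $(0,0)$. An efficient algorithm for exact recovery would therefore solve LPN with the same success probability. ∎
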